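# Almost everywhere validity of bootstrap confidence bands for estimators dominated by an empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a parameter take values in an arbitrary metric space, for instance a space of curves with the supremum distance. Suppose that the error of its estimator, on the sample and on a bootstrap sample, is bounded up to $o_P(n^{-1/2})$ by the error of the corresponding empirical measure over some Donsker class. We prove that, outside an exceptional set of distributions, this inequality forces the normalized error to converge in law and Efron's bootstrap to be consistent for it. Unless the limit is zero, the bootstrap band then has asymptotically exact coverage. The exceptional set is null under Dirichlet and Gaussian series priors. No differentiability is assumed, and the estimation process need not converge.

Outside a similar set, no valid confidence set has a smaller limiting diameter. For plug-in estimators of functionals that are Lipschitz over a bounded VC class, an enlargement that is negligible outside such a set makes the band valid for every distribution and sample size. Finally, bootstrap bands are asymptotically exact, without exceptions, for Lorenz curves of nondegenerate laws with finite variance and for Lipschitz total time on test transforms.

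## 1. Introduction

Bickel and Freedman (1981) showed that the bootstrap of Efron (1979) gives confidence bands for distribution and quantile functions. The paper [S] from which we start raised the question for general statistical functions. It answered it for the mean residual life, the total time on test transform and the Lorenz curve. Csörgő and Mason (1989) treated many more functions, and Giné and Zinn (1990) settled the linear case. The delta method carries their theorem over to differentiable functionals; see Gill (1989), van der Vaart and Wellner [VW] (1996), and Beutner and Zähle (2016).

To describe the problem, let $X_1,\dots,X_n$ be independent with law $P$. Let $R_n=R_n(X_1,\dots,X_n)$ estimate a parameter $R(P)$ in a metric space $(M,d)$. Draw $\tilde X_1,\dots,\tilde X_n$ independently from the empirical measure $P_n$. Write $\tilde P_n$ for their empirical measure and $\tilde R_n=R_n(\tilde X_1,\dots,\tilde X_n)$. Put

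$$\Delta_n=\sqrt n\,d(R_n,R(P)),\qquad \tilde\Delta_n=\sqrt n\,d(\tilde R_n,R_n).\tag{1.1}$$

For $0<\alpha<1$, let $c_n$ be the $(1-\alpha)$-quantile of $\tilde\Delta_n$ given the sample. The bootstrap band is the ball of radius $c_n/\sqrt n$ about $R_n$. It is asymptotically exact if

$$\Pr\{\Delta_n\le c_n\}\to1-\alpha.\tag{1.2}$$

The works above deduce (1.2) from the convergence of the process $\sqrt n(R_n-R(P))$ and its bootstrap version to the same Gaussian process. This route is often closed. At a kink of the functional the bootstrap is inconsistent (Dümbgen (1993), Fang and Santos (2019)). A real Lipschitz parameter has kinks only at exceptional $P$. A curve, however, can have a kink in some coordinate at every $P$ in the model, as Tukey's depth does (Section 3). Even the Lorenz process fails to converge uniformly when the support has a gap (Beare and Kaji (2026)).

In this paper we show that, at almost every $P$, the band needs neither convergence of the process nor differentiability. It is enough to bound the error by an empirical process, as one does when proving a root-$n$ rate. Apart from the degenerate case $\Delta_n\to0$, the band is then asymptotically exact and has the smallest possible limiting width. For plug-in estimators that are Lipschitz over a bounded VC class, it can also be made valid in finite samples, at no asymptotic cost for almost every $P$.

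Two earlier ideas are essential. The first is the theorem of Kirchheim (1994) that Lipschitz maps from $\mathbb R^k$ into metric spaces have metric derivatives almost everywhere. Duda (2007) extended it to separable Banach domains. Our estimators need not be Lipschitz functions of the empirical measure, and the bounding class may depend on $P$, so we also need a probabilistic device. This is a form of the argument of Le Cam (1953) and Bahadur (1964) that irregular behavior is confined to null sets. Our exceptional sets are modelled on those of Aronszajn (1976).

Putter and van Zwet (1996) and Beran (1997) proved that certain resampling methods fail only on small sets. They assume that the sampling distributions converge, which for us is part of the conclusion. Chernozhukov, Chetverikov and Kato (2014) obtained bands without weak convergence for linear processes. Firpo, Galvao and Parker (2023) treated value functions by a modified bootstrap that estimates a directional derivative.

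The theorems are stated in Section 2, and Section 3 gives examples. The tools are developed in Section 4 and the theorems are proved in Section 5.

## 2. Bootstrapped bands for dominated estimators

The observations lie in a Polish space $\mathcal X$. The model $\mathcal P$ is a Borel set of laws which contains, with each $P$, every law with density proportional to $e^g$ with respect to $P$, for bounded Borel $g$. The functions $d(R(P),R(Q))$, $d(R_n(x),R(P))$ and $d(R_n(x),R_n(y))$ are assumed to be jointly Borel.

Classes $\mathcal F$ of Borel functions are countable. We write $Qf=\int f\,dQ$ and $\|h\|=\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|h(f)|$. The class is $P$-Donsker if $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$, in the sense of [VW], to a tight Gaussian process $G$. The support of $G$ is a separable Banach space, denoted by $H$.

**2.1.** We first define "almost every". Fix bounded Borel functions $g_1,g_2,\dots$ which, with the constants, span a dense subspace of $L^2(P)$ for each $P\in\mathcal P$. For $t\in\mathbb R^k$ define the tilted law $P[t]$ by

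$$dP[t]\propto\exp(t_1g_1+\dots+t_kg_k)\,dP.$$

A universally measurable set $E\subset\mathcal P$ is *$k$-null* if $\{t\in\mathbb R^k:P[t]\in E\}$ has Lebesgue measure zero for every $P$. A set is *thin* if it is covered by countably many sets, each $k$-null for some $k$. Our theorems hold for every choice of the $g_j$.

A thin set has measure zero under any prior $\Pi$ on $\mathcal P$ whose null sets are preserved by the tilts. Indeed, if $E$ is $k$-null, Fubini's theorem gives a $t$ with $\Pi\{P:P[t]\in E\}=0$, and hence $\Pi(E)=0$. Here are two such priors.

- *Dirichlet processes.* Let the $g_j$ be the indicators of a countable generating algebra. A tilt acts smoothly on the masses of a finite partition. It leaves unchanged the conditional laws within the cells, which are independent of those masses.
- *Gaussian series priors.* Take any $P_0\in\mathcal P$ and let $dP\propto\exp(\sum_j\sigma_j\eta_jg_j)\,dP_0$. Here the $\eta_j$ are independent standard normal, $\sigma_j>0$, and $\sum_j\sigma_j\sup|g_j|<\infty$. A tilt shifts finitely many of the $\eta_j$.

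We call the estimator *dominated at $P$* if there is a $P$-Donsker class $\mathcal F$ such that

$$\begin{aligned}d(R_n,R(P))&\le\|P_n-P\|_{\mathcal F}+o_P(n^{-1/2}),\\ d(\tilde R_n,R(P))&\le\|\tilde P_n-P\|_{\mathcal F}+o_P(n^{-1/2}).\end{aligned}\tag{2.1}$$

The remainders refer to the joint law of the sample and the resample. The class may depend on $P$ in any way, and constant factors can be absorbed into it.

Condition (2.1) holds if $R_n$ and $\tilde R_n$ have the usual linear expansions with a Donsker class of influence functions. It holds for $R_n=R(P_n)$ if $d(R(Q),R(P))=O(\|Q-P\|_{\mathcal F})$ as $\|Q-P\|_{\mathcal F}\to0$, with $\mathcal F$ Donsker. Unlike a linear expansion, it is preserved by every Lipschitz map of $M$ into another metric space.

**THEOREM 1.** *There is a thin set outside which the following holds at every $P$ where $R_n$ is dominated. For some continuous seminorm $N$ on $H$, the law of $\Delta_n$ converges weakly to*

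$$\Gamma(x)=\Pr\{N(G)\le x\},\tag{2.2}$$

*and the conditional law of $\tilde\Delta_n$ given the sample converges weakly to $\Gamma$ in probability. Either $\Delta_n\to0$ in probability, or else, for every $0<\alpha<1$, $c_n\to\Gamma^{-1}(1-\alpha)$ in probability and (1.2) holds.*

**2.2.** Beran and Millar (1986) studied the optimality of bootstrap confidence sets for a linear parameter. The next theorem uses no linear structure. It also asks nothing of a competing procedure at distributions other than $P$.

**THEOREM 2.** *Let $V_n=V_n(X_1,\dots,X_n)\subset M$ be sets such that $\{(x,P):R(P)\in V_n(x)\}$ is Borel. Outside a thin set, which may depend on $(V_n)$, the following holds at every $P$ where $R_n$ is dominated. If $b\ge0$ is a constant and $\sqrt n\operatorname{diam}V_n\le2b+o_P(1)$, then*

$$\liminf_{n\to\infty}\Pr\{R(P)\in V_n\}\le\Gamma(b).$$

Thus asymptotic coverage $1-\alpha$ requires $b\ge\Gamma^{-1}(1-\alpha)$. In the nondegenerate case of Theorem 1 the bootstrap band attains this value.

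**2.3.** In the rest of this section $\mathcal P$ contains all finitely supported laws and $R_n=R(P_n)$. We fix one class $\mathcal F$ with $\sup_{f\in\mathcal F}Q|f|<\infty$ for all $Q\in\mathcal P$.

Suppose that $\mathcal F$ is $P$-Donsker. We call $R$ *metrically differentiable at $P$* if there is a continuous seminorm $N$ on $H$ such that

$$\tau_i^{-1}d(R(Q_i),R(Q_i'))\to N(h-h')\tag{2.3}$$

whenever $\tau_i\downarrow0$, $Q_i,Q_i'\in\mathcal P$, $(Q_i-P)/\tau_i\to h\in H$ and $(Q_i'-P)/\tau_i\to h'\in H$ in $\ell^\infty(\mathcal F)$. Hadamard differentiability implies (2.3). Proposition 3 below shows that (2.3) gives the conclusions of Theorem 1 at $P$.

**THEOREM 3.** *Let $\mathcal F$ be a uniformly bounded VC-subgraph class and fix $0<\alpha<1$. There are universally measurable statistics $\delta_n\in[0,\infty]$ such that*

$$\Pr\nolimits_P\{\Delta_n\le c_n+\delta_n\}\ge1-\alpha\qquad\text{for all }n\ge1\text{ and all }P\in\mathcal P,\tag{2.4}$$

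*and $\delta_n\to0$ in probability at every $P$ where $R$ is metrically differentiable. In particular, $\delta_n\to0$ in probability outside a thin set if, for some $K$,*

$$d(R(Q),R(Q'))\le K\|Q-Q'\|_{\mathcal F},\qquad Q,Q'\in\mathcal P.\tag{2.5}$$

Romano and Wolf (2000) combined finite-sample validity with efficiency for a bounded mean. Like them, and like Berger and Boos (1994), we use a preliminary confidence set. Since (2.3) comes with no rate, we choose the error spent on that set separately for each hypothesized law. Theorem 3 is an existence result, and we give no algorithm for $\delta_n$.

**2.4.** For particular functions, (2.3) can be checked at every law of interest. Let $\mathcal P$ consist of the laws on $(0,\infty)$ with finite mean, and let $d$ be the supremum distance on $[0,1]$. For a distribution function $F$ with mean $\mu$, the Lorenz curve and the total time on test transform are

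$$L_F(u)=\frac1\mu\int_0^uF^{-1}(v)\,dv,\qquad T_F(u)=\int_0^{F^{-1}(u)}(1-F(x))\,dx,$$

with the convention $F^{-1}(0)=0$.

**THEOREM 4.** *Relation (1.2) holds for all $0<\alpha<1$*

*(i) for the empirical Lorenz curve, whenever $F$ is nondegenerate and has finite variance;*

*(ii) for the empirical total time on test transform, whenever $T_F$ is Lipschitz on $[0,1]$.*

Part (i) drops the continuity of $F^{-1}$ required in [S]. Part (ii) allows atoms, singular parts and discontinuous densities. The condition in [S] demands a positive continuous density, but permits $T_F'$ to be unbounded near the endpoints. Neither condition contains the other.

## 3. Some examples

**3.1.** A value function $R(P)(t)=\sup_aPf_{t,a}$ satisfies (2.5) for the class $\{f_{t,a}\}$. Subject to our measurability conventions, Theorems 1 and 2 apply as soon as this class is Donsker. The maximizers need not be unique.

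Tukey's depth on $\mathbb R^p$,

$$R(P)(x)=\inf_{|v|=1}P\{y:v\cdot(y-x)\ge0\},$$

is of this form up to sign. It satisfies (2.5) for the VC class of rational halfspaces. The supremum distance between two depth functions is Borel in the two laws, by upper semicontinuity of the depth and the projection theorem for Borel sets with $\sigma$-compact sections. Massé (2004) studied the failure of weak convergence for the depth process.

Let $P$ have a positive density, and let $x_0$ be a deepest point. At least two directions attain the infimum at $x_0$. For if $v$ were the only one, a small move in the direction $-v$ would increase the depth. Hence $\sqrt n(R(P_n)-R(P))(x_0)$ is at most the minimum of two variables that converge jointly to distinct, nondegenerate, centered normal variables.

So at *every* such $P$ the process has no centered Gaussian limit, and $\Delta_n$ does not tend to zero. Nevertheless, at all such $P$ outside a thin set, the ordinary bootstrap band for the entire depth function is asymptotically exact.

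**3.2.** Let $\mathcal X$ be a cube in $\mathbb R^p$ and fix $0<m<1$. The squared distance to the measure $P$ is the function

$$x\mapsto\max_{0\le r\le(\operatorname{diam}\mathcal X)^2}\{r-m^{-1}P(r-|\cdot-x|^2)^+\},\qquad x\in\mathcal X.$$

This is a value function of a class that is Donsker for every $P$. Let $R(P)$ be the persistence diagram of its sublevel sets, and let $d$ be the bottleneck distance. The stability theorem (Chazal et al. (2016)) gives (2.5). Thus, outside a thin set, the bottleneck bootstrap is asymptotically exact unless $\Delta_n\to0$. Chazal et al. (2018) justified the bottleneck bootstrap under Morse-type smoothness assumptions.

**3.3.** The exceptional set cannot be omitted. Let $R(P)=|EX|$ and $R_n=|\bar X_n|$, with $EX=0$ and $EX^2=1$. For a standard normal $Z$ with tail function $\bar\Phi$, the coverage tends to

$$\Pr\{\bar\Phi(|Z|)+\bar\Phi(3|Z|)\ge\alpha\}<1-\alpha.$$

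Nor can $o_P$ be replaced by $O_P$ in (2.1). The band for the mean based on $\bar X_n+n^{-1/2}$ undercovers at every law with finite positive variance.

## 4. Technical tools

Call $P$ a *density point* of a Borel set $C\subset\mathcal P$ if, for every $k$, the origin is a Lebesgue density point of $\{t\in\mathbb R^k:P[t]\in C\}$.

**LEMMA 1.** *The points of $C$ that are not density points of $C$ form a thin set.*

*Proof.* For fixed $k$, the set of $P\in C$ at which the condition fails is Borel. Since $P[t][s]=P[t+s]$, it is $k$-null by Lebesgue's density theorem. ∎

The first proposition says that, almost everywhere, most local alternatives produce no limits beyond those seen at $P$ itself.

**PROPOSITION 1.** *Let $\Lambda_n$ be Borel maps from $\mathcal P$ into a compact metric space. Let $\mathcal L(P)$ be the set of limit points of $(\Lambda_n(P))$. Outside a thin set, for every $k$,*

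$$\operatorname{dist}\big(\Lambda_n(P[s/\sqrt n]),\mathcal L(P)\big)\to0\tag{4.1}$$

*in Lebesgue measure on bounded sets of $s\in\mathbb R^k$.*

*Proof.* Let $U$ range over the finite unions of members of a countable base. Apply Lemma 1 to the countably many sets

$$C_{U,j}=\{Q:\Lambda_n(Q)\in U\text{ for all }n\ge j\}.$$

Let $P$ avoid the resulting thin sets, and let $\varepsilon>0$. By compactness, some $U$ contains $\mathcal L(P)$ and lies in its $\varepsilon$-neighborhood. Then $P\in C_{U,j}$ for some $j$, so $P$ is a density point of $C_{U,j}$. This gives (4.1). ∎

We use the following theorem of Kirchheim (1994). If $\psi$ is a Lipschitz map from $\mathbb R^k$ into a metric space, then for almost every $t_0$ there is a seminorm $N_0$ with

$$d(\psi(t),\psi(t'))=N_0(t-t')+o(|t-t_0|+|t'-t_0|).$$

The same holds for a map defined on a subset of $\mathbb R^k$. To see this, embed its separable image isometrically in $\ell^\infty$ and extend each coordinate.

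**PROPOSITION 2.** *Outside a thin set, the following holds whenever $\Delta_n=O_P(1)$ under $P$. There are a Borel set $C\ni P$ having $P$ as a density point, and a seminorm $N_0$ on the finitely supported sequences, such that for every $k$*

$$d(R(P[t]),R(P[t']))=N_0(t-t')+o(|t|+|t'|)\tag{4.2}$$

*as $t,t'\to0$ in $\mathbb R^k$ with $P[t],P[t']\in C$.*

*Proof.* Each law at which $\Delta_n=O_P(1)$ belongs to one of the Borel sets

$$C_K=\{Q:\Pr\nolimits_Q\{\sqrt n\,d(R_n,R(Q))>K\}\le1/4\text{ for all }n\ge K\},\qquad K=1,2,\dots.$$

Fix $k$ and $K$, and let $b\ge1$ bound the Euclidean norm of $(g_1,\dots,g_k)$. For any $Q$, the Kullback–Leibler divergence between $Q[t]$ and $Q[t']$ is at most $b^2|t-t'|^2/2$.

For small $|t-t'|>0$, choose $n\ge K$ with $1/2\le b\sqrt n|t-t'|<1$. By Pinsker's inequality, the $n$-fold products of the two laws are at total variation distance less than $1/2$. If both laws lie in $C_K$, some sample therefore puts $R_n$ within $K/\sqrt n$ of both parameters. Hence

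$$d(R(Q[t]),R(Q[t']))\le2K/\sqrt n\le4Kb|t-t'|.$$

So $t\mapsto R(Q[t])$ is locally Lipschitz on $\{t:Q[t]\in C_K\}$.

Fix a countable dense family of seminorms on $\mathbb R^k$. Consider the following property of $P\in C_K$. For each rational $\varepsilon>0$ there are a seminorm $N_\varepsilon$ in the family and a rational $\delta>0$ such that

$$|d(R(P[t]),R(P[t']))-N_\varepsilon(t-t')|\le\varepsilon(|t|+|t'|)$$

whenever $|t|,|t'|<\delta$ and $P[t],P[t']\in C_K$. For fixed $\varepsilon,N_\varepsilon,\delta$, this inequality defines a coanalytic set of laws. The set where the property fails is therefore universally measurable. It is $k$-null by Kirchheim's theorem.

Remove these sets for all $k$ and $K$, together with the sets given by Lemma 1 for the $C_K$. At a remaining $P\in C_K$, take $C=C_K$. Setting $t'=0$ and using density and homogeneity, we get $|N_\varepsilon(t)-N_{\varepsilon'}(t)|\le(\varepsilon+\varepsilon')|t|$ for all $t$. Hence $N_\varepsilon$ converges to a seminorm satisfying (4.2). Density makes this seminorm unique, so the seminorms obtained for different $k$ are compatible. ∎

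When working at one fixed $P$, we shall take the $g_j$ to be centered and orthonormal in $L^2(P)$. This loses nothing. Gram–Schmidt orthogonalization of $1,g_1,g_2,\dots$ changes the parameter of each family linearly. It discards only directions $t$ for which $\sum t_jg_j$ is $P$-almost surely constant. In such directions $P[t]$ does not move and the centered empirical averages vanish almost surely. If only $r$ functions remain, "$k\to\infty$" means $k=r$.

Put $g=(g_1,\dots,g_k)$ and $Z_n=\sqrt nP_ng$. For $Q=P[s/\sqrt n]$, Taylor's formula gives

$$\sqrt n\,Qg=s+o(1),\qquad \frac{dQ^n}{dP^n}=\exp\{s\cdot Z_n-|s|^2/2+o(1)\}.\tag{4.3}$$

The remainders are nonrandom and uniform for bounded $s$.

For a $P$-Donsker class, define $Ds\in\ell^\infty(\mathcal F)$ by $Ds(f)=P(f\,s\cdot g)$. Extend $G$ to the $g_j$, and let $\xi=(Gg_1,\dots,Gg_k)$, a standard normal vector. The elements $Ds$, over all $k$, are dense in $H$. The series expansion of a Gaussian vector (Ledoux and Talagrand (1991), Proposition 3.6) gives

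$$G-D\xi\text{ is independent of }\xi,\qquad\|G-D\xi\|\to0\text{ a.s. as }k\to\infty.\tag{4.4}$$

By Giné and Zinn (1990), the conditional law of $\sqrt n(\tilde P_n-P_n)$ converges in probability to that of $G$ for every Donsker class. Hence, over $\mathcal F\cup\{g_1,\dots,g_k\}$,

$$\sqrt n(P_n-P,\tilde P_n-P)\Rightarrow(G,\tilde G),\qquad\tilde G=G+G',\tag{4.5}$$

where $G'$ is an independent copy of $G$. We write $\tilde\xi=(\tilde Gg_1,\dots,\tilde Gg_k)$.

The next two lemmas are standard.

**LEMMA 2.** *Let $N$ be a nonzero continuous seminorm on $H$. Then $\Gamma$ in (2.2) is continuous, strictly increasing on $[0,\infty)$ and log-concave on $(0,\infty)$, and $\Gamma(0)=0$.*

*Proof.* By the Hahn–Banach theorem, $N\ge|\ell|$ for a nonzero continuous linear functional $\ell$ on $H$. As $H$ is the support, $\ell(G)$ is nondegenerate. Thus $\Gamma(0)=0$ and $\Gamma<1$. Also $\Gamma>0$ on $(0,\infty)$, since $0\in H$. Gaussian measures are log-concave (Borell (1974)), so $\log\Gamma$ is concave and hence continuous there. A negative concave function that increases to zero is strictly increasing. ∎

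**LEMMA 3.** *Let $z_n(W_n)$ converge weakly in a normed space to a tight limit concentrated on a closed set $H_0$. Let $e_n\ge0$ be functions such that $e_n(w_n)\to0$ along every subsequence on which $z_n(w_n)$ converges to a point of $H_0$. Then $e_n(W_n)\to0$ in outer probability.*

*Proof.* Choose a compact $\mathcal K\subset H_0$ of limiting probability greater than $1-\varepsilon$. A subsequence argument gives $\delta>0$ such that, for large $n$, $e_n(w)\le\varepsilon$ whenever $\operatorname{dist}(z_n(w),\mathcal K)<\delta$. Now apply the portmanteau theorem. ∎

Part (ii) of the next proposition adapts Duda's theorem to tilts.

**PROPOSITION 3.** *In the setting of Section 2.3:*

*(i) If $R$ is metrically differentiable at $P$, then the conclusions of Theorem 1 hold at $P$.*

*(ii) If (2.5) holds, then $R$ is metrically differentiable at every $P$ outside a thin set for which $\mathcal F$ is $P$-Donsker.*

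*Proof.* (i) Choose $K$ with $N\le K\|\cdot\|$ on $H$. Extend $N$ to a continuous seminorm on $\ell^\infty(\mathcal F)$ by $z\mapsto\inf_{h\in H}\{N(h)+K\|z-h\|\}$. By (2.3), (4.5) and Lemma 3,

$$\Delta_n=N(\sqrt n(P_n-P))+o_P(1),\qquad\tilde\Delta_n=N(\sqrt n(\tilde P_n-P_n))+o_P(1).$$

The Giné–Zinn theorem and Lemma 2 give the result.

(ii) We have $\Delta_n=O_P(1)$, so Proposition 2 applies. Also $\|P[t]-P-Dt\|=O(|t|^2)$. Given $s\in\mathbb R^k$ and $\tau_i\downarrow0$, density provides $t_i$ with $P[t_i]\in C$ and $t_i/\tau_i\to s$. By (4.2) and (2.5), $N_0(s)\le K\|Ds\|$. Hence $N(Ds)=N_0(s)$ defines a continuous seminorm on $H$.

For sequences as in (2.3), comparison with such laws $P[t_i]$ and $P[t_i']$ gives

$$\limsup_i\big|\tau_i^{-1}d(R(Q_i),R(Q_i'))-N_0(s-s')\big|\le K\|h-Ds\|+K\|h'-Ds'\|.$$

Let $Ds\to h$ and $Ds'\to h'$. ∎

## 5. Proofs of Theorems 1, 2, 3, 4

**Proof of Theorem 1.** We show that $R_n$ and $\tilde R_n$ are close to values of $R$ on a large exponential family through $P$. Their distances can then be read from (4.2).

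For $Q\in\mathcal P$ and $g=(g_1,\dots,g_k)$, put

$$Z_n(Q)=\sqrt n(P_n-Q)g,\qquad Y_n(Q)=1\wedge\sqrt n\,d(R_n,R(Q)).$$

Define $\tilde Z_n(Q)$ and $\tilde Y_n(Q)$ in the same way from $\tilde P_n$ and $\tilde R_n$. Let $\Lambda_n(Q)$ be the joint law of these four variables when the sample is drawn from $Q$. We regard it as a law on the product of the one-point compactification of $\mathbb R^{2k}$ with $[0,1]^2$. Such laws form a compact metrizable space, and $\Lambda_n$ is Borel.

Remove the thin sets of Proposition 1 for these maps, for all $k$, and the thin set of Proposition 2. None of these sets involves a Donsker class. Fix a remaining $P$ at which (2.1) holds. Then $\Delta_n=O_P(1)$, so Proposition 2 supplies $C$ and $N_0$. Use orthonormal coordinates at $P$, and write

$$Q_{n,s}=P[s/\sqrt n],\qquad Z_n=Z_n(P),\qquad\tilde Z_n=\tilde Z_n(P).$$

*Step 1: the bound (2.1) can be recentered.* Fix $k$. By (2.1) and (4.5), for every continuous $\varphi\ge0$ with compact support,

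$$\limsup_nE_P\,\varphi(Z_n,\tilde Z_n)\tilde Y_n(P)\le E\,\varphi(\xi,\tilde\xi)(1\wedge\|\tilde G\|).$$

The right side therefore bounds the corresponding integral under every law in $\mathcal L(P)$.

Given any subsequence, pass to a further one such that, for almost every $s\in\mathbb R^k$, (4.1) holds pointwise and $Q_{n,s}\in C$ eventually. Fix such an $s$ and write $Q=Q_{n,s}$. Then, for all $\varphi$ as above,

$$\limsup_nE_Q\,\varphi(Z_n(Q),\tilde Z_n(Q))\tilde Y_n(Q)\le E\,\varphi(\xi,\tilde\xi)(1\wedge\|\tilde G\|).\tag{5.1}$$

Let $\psi\ge0$ be continuous with compact support, and take

$$\varphi(z,\tilde z)=\psi(z+s,\tilde z+s)\exp\{-s\cdot z-|s|^2/2\}.$$

The resampling mechanism is the same under $P$ and $Q$. So by (4.3), the expectation on the left of (5.1) equals $E_P\,\psi(Z_n,\tilde Z_n)\tilde Y_n(Q)+o(1)$. On the right, the exponential factor shifts $\xi$ by $-s$. By (4.4) it therefore shifts $G$ and $\tilde G$ by $-Ds$. We obtain

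$$\limsup_nE_P\,\psi(Z_n,\tilde Z_n)\tilde Y_n(Q_{n,s})\le E\,\psi(\xi,\tilde\xi)(1\wedge\|\tilde G-Ds\|).\tag{5.2}$$

The same argument gives

$$\limsup_nE_P\,\psi(Z_n,\tilde Z_n)Y_n(Q_{n,s})\le E\,\psi(\xi,\tilde\xi)(1\wedge\|G-Ds\|).\tag{5.3}$$

Since $(Z_n,\tilde Z_n)$ is tight, both inequalities extend to all bounded continuous $\psi\ge0$. For $s=0$ they follow directly from (2.1) and (4.5).

*Step 2: the seminorm is continuous on $H$.* For $s$ as in Step 1, (4.2) and the triangle inequality give

$$1\wedge N_0(s)\le Y_n(Q_{n,s})+Y_n(P)+o(1).$$

Multiply by a bounded continuous $\psi(Z_n)\ge0$ and use (5.3) at $s$ and at $0$:

$$(1\wedge N_0(s))\,E\psi(\xi)\le E\,\psi(\xi)\big\{(1\wedge\|G-Ds\|)+(1\wedge\|G\|)\big\}.$$

Divide by $E\psi(\xi)$ and shrink the support of $\psi$ to the origin. The independence in (4.4) yields

$$1\wedge N_0(s)\le\|Ds\|+2E(1\wedge\|G-D\xi\|).$$

By continuity this holds for all $s\in\mathbb R^k$. Keep $s$ fixed, let $k\to\infty$, and use homogeneity. We find that $N_0(s)\le\|Ds\|$. Thus $N(Ds)=N_0(s)$ defines a continuous seminorm on $H$, and

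$$N_0(\xi)\to N(G)\quad\text{a.s. as }k\to\infty.\tag{5.4}$$

*Step 3: a random center.* Let $\kappa$ be a continuous probability density on $\mathbb R^k$ supported in the unit ball, and put $\kappa_\delta(s)=\delta^{-k}\kappa(s/\delta)$. Let $U$ and $\tilde U$ have density $\kappa$ and be independent of each other and of everything else. Put

$$S_n=Z_n+\delta U,\qquad\tilde S_n=\tilde Z_n+\delta\tilde U.$$

Then

$$E_P\tilde Y_n(Q_{n,\tilde S_n})=\int E_P\,\kappa_\delta(s-\tilde Z_n)\tilde Y_n(Q_{n,s})\,ds.$$

The integrand is bounded. The integral over $|s|>L$ is at most $\Pr\{|\tilde S_n|>L\}$, which is small for large $L$, uniformly in $n$. Fatou's lemma for upper limits, with (5.2) and (5.3), therefore gives

$$\limsup_nE_P\{Y_n(Q_{n,S_n})+\tilde Y_n(Q_{n,\tilde S_n})\}\le e(k,\delta),\tag{5.5}$$

where

$$e(k,\delta)=E(1\wedge\|G-D\xi-\delta DU\|)+E(1\wedge\|\tilde G-D\tilde\xi-\delta D\tilde U\|).$$

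The initial subsequence was arbitrary, so (5.5) holds for the whole sequence. By (4.4), $e(k,0)\to0$ as $k\to\infty$.

*Step 4: conclusion.* For fixed $k$ and $\delta>0$, the vectors $S_n$ and $\tilde S_n$ are tight and have uniformly bounded densities. Since $P$ is a density point of $C$, both $Q_{n,S_n}$ and $Q_{n,\tilde S_n}$ lie in $C$ with probability tending to one. By (4.2),

$$\begin{aligned}\sqrt n\,d(R(Q_{n,S_n}),R(P))&=N_0(S_n)+o_P(1),\\ \sqrt n\,d(R(Q_{n,\tilde S_n}),R(Q_{n,S_n}))&=N_0(\tilde S_n-S_n)+o_P(1).\end{aligned}$$

Combine these with (5.5) by the triangle inequality, and let $\delta\downarrow0$. This gives

$$\begin{aligned}\limsup_nE\big(1\wedge|\Delta_n-N_0(Z_n)|\big)&\le e(k,0),\\ \limsup_nE\big(1\wedge|\tilde\Delta_n-N_0(\tilde Z_n-Z_n)|\big)&\le e(k,0).\end{aligned}\tag{5.6}$$

The law of $Z_n$ converges to that of $\xi$. So does the conditional law of $\tilde Z_n-Z_n=\sqrt n(\tilde P_n-P_n)g$, in probability. The expected bounded Lipschitz distance between the conditional laws of $\tilde\Delta_n$ and $N_0(\tilde Z_n-Z_n)$ is at most twice the second expectation in (5.6). Letting $k\to\infty$ and using (5.4), we obtain both convergence statements of the theorem.

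If $N=0$, then $\Delta_n\to0$ in probability. Otherwise Lemma 2 gives $c_n\to\Gamma^{-1}(1-\alpha)$ in probability, and (1.2) follows. ∎

**Proof of Theorem 2.** Enlarge the thin set of Theorem 1 by that of Proposition 1 for $\Lambda_n(Q)=\Pr_Q\{R(Q)\in V_n\}$. Keep the notation of the last proof, and put $p=\liminf\Lambda_n(P)$. Fix $k$, $L$ and $\varepsilon>0$, and let $v_L$ be the volume of the ball of radius $L$ in $\mathbb R^k$. By (4.1),

$$p\le\liminf_n\frac1{v_L}\int_{|s|\le L}\Lambda_n(Q_{n,s})\,ds.\tag{5.7}$$

Choose Borel events $\Omega_n$, of $P$-probability tending to one, on which $\sqrt n\operatorname{diam}V_n\le2b+\varepsilon$. The likelihood ratios in (4.3) have bounded second moments. Hence the $Q_{n,s}$-probability of $\Omega_n$ tends to one uniformly for $|s|\le L$. By Chebyshev's inequality, the $Q_{n,s}$-probability that $|Z_n|>L+\sqrt L$ is at most $k/L+o(1)$, with the same uniformity.

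Consider the random set

$$A_n=\{s:|s|\le L,\ Q_{n,s}\in C,\ R(Q_{n,s})\in V_n\}.$$

For large $n$, (4.2) shows that on $\Omega_n$ we have $N_0(s-s')\le2b+2\varepsilon$ for all $s,s'\in A_n$.

Let $\gamma$ be the standard normal law on $\mathbb R^k$, with density $\phi$. By log-concavity and symmetry, $\gamma(A)\le\gamma((A-A)/2)$ for compact $A$. Apply this to the closure of $A_n-Z_n$. On $\Omega_n$ it gives

$$\int_{A_n}e^{s\cdot Z_n-|s|^2/2}\,ds=\frac{\gamma(A_n-Z_n)}{\phi(Z_n)}\le\frac q{\phi(Z_n)},\qquad q=\Pr\{N_0(\xi)\le b+\varepsilon\}.$$

The measure of $\{|s|\le L:Q_{n,s}\notin C\}$ tends to zero. By the central limit theorem,

$$E_P\big[1\{|Z_n|\le L+\sqrt L\}/\phi(Z_n)\big]\to v_{L+\sqrt L}.$$

Therefore (4.3), (5.7) and Fubini's theorem yield

$$p\le q(1+L^{-1/2})^k+k/L.$$

Let $L\to\infty$, then $\varepsilon\downarrow0$, then $k\to\infty$. By (5.4) and the portmanteau theorem, $p\le\Gamma(b)$. ∎

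**Proof of Theorem 3.** Let $\mathcal G=\mathcal F\cup\{ff':f,f'\in\mathcal F\}$. Both classes are bounded and have finite uniform entropy integrals. We use three consequences ([VW], Theorems 2.14.1, 2.8.9, 2.8.2 and 2.8.3).

(a) For some $K_0$, $E_Q\|P_n-Q\|_{\mathcal G}\le K_0/\sqrt n$ for all $n$ and $Q$.

(b) If $\|Q_n-P\|_{\mathcal G}\to0$, then under sampling from $Q_n$ the process $\sqrt n(P_n-Q_n)$ converges weakly to $G$ in $\ell^\infty(\mathcal F)$.

(c) For $\varepsilon,\beta>0$ there are integers $J$ and $n_0$ with the following property. For every $Q$ and $n\ge n_0$, some $J$ balls of radius $\varepsilon$ in $\ell^\infty(\mathcal F)$ together contain $\sqrt n(P_n-Q)$ with $Q$-probability at least $1-\beta$.

Statement (c) follows from (a) and asymptotic equicontinuity uniformly in $Q$. Partition $\mathcal F$ into a bounded number of sets of small $L^2(Q)$-diameter, and round the value of the process at one point of each set.

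For $k,j\ge1$, apply (c) with $\varepsilon=1/j$ and $\beta=2^{-k-j-2}$. Write $n_{kj}$ for $n_0$, and put $\eta_{kj}=\beta/J$. Let $P_x$ be the empirical measure of $x\in\mathcal X^n$. Define $A_k(Q)\subset\mathcal X^n$ by the two conditions

$$\sqrt n\|P_x-Q\|_{\mathcal G}\le2^{k+1}K_0,\tag{5.8}$$

$$Q^n\{y:\sqrt n\|P_y-P_x\|_{\mathcal F}\le2/j\}\ge\eta_{kj}\quad\text{for every }j\text{ with }n_{kj}\le n.\tag{5.9}$$

The $j$th inequality in (5.9) holds if $\sqrt n(P_x-Q)$ lies in one of the $J$ balls having probability at least $\eta_{kj}$. It therefore fails with probability at most $2\beta$. Summing over $j$ and using (a), we get $Q^n(A_k(Q))\ge1-2^{-k}$.

Let $q_n(Q)$ be the $(1-\alpha)$-quantile of $\sqrt n\,d(R(P_n),R(Q))$ under $Q$, so that $c_n=q_n(P_n)$. Put

$$B_k(Q)=\{x\in A_k(Q):\sqrt n\,d(R(P_x),R(Q))\le q_n(P_x)+1/k\}.$$

Let $k_n(Q)$ be the largest $k\le n$ with $Q^n(B_k(Q))\ge1-\alpha$, and set $B(Q)=B_{k_n(Q)}(Q)$. If there is no such $k$, set $k_n(Q)=0$ and $B(Q)=A_l(Q)$, where $l$ is fixed with $2^{-l}\le\alpha$. Define

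$$\delta_n(x)=\sup\big\{\big(\sqrt n\,d(R(P_x),R(Q))-q_n(P_x)\big)^+:Q\in\mathcal P,\ x\in B(Q)\big\},$$

with $\sup\emptyset=0$. The set $\{(x,Q):x\in B(Q)\}$ is Borel, so $\delta_n$ is universally measurable. The event in (2.4) contains $B(P)$, which has probability at least $1-\alpha$. This proves (2.4).

Now let $R$ be metrically differentiable at $P$, and put $c=\Gamma^{-1}(1-\alpha)$. Call a sequence or subsequence $(Q_n)$ in $\mathcal P$ *local* if $\|Q_n-P\|_{\mathcal G}\to0$ and $\sqrt n(Q_n-P)$ converges to a point of $H$.

Under sampling from a local sequence, (b), (2.3) and Lemma 3 give

$$\sqrt n\,d(R(P_n),R(Q_n))\Rightarrow N(G).$$

Hence $q_n(Q_n)\to c$ for every local sequence. Apply Lemma 3 again, to the pair $(\sqrt n(P_n-P),\|P_n-P\|_{\mathcal G})$. It shows that $q_n(P_n)\to c$ in probability under a local sequence. Therefore

$$\liminf_nQ_n^n(B_k(Q_n))\ge\Gamma(c+1/k)-2^{-k}.$$

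The right side exceeds $1-\alpha$ for all large $k$. This is clear if $N=0$. Otherwise Lemma 2 gives

$$\Gamma(c+1/k)\ge(1-\alpha)\{\Gamma(c+1)/\Gamma(c)\}^{1/k},$$

and the ratio in braces exceeds one. Consequently,

$$k_n(Q_n)\to\infty\quad\text{along every local sequence.}\tag{5.10}$$

By Lemma 3, it remains to show that $\delta_n(x_n)\to0$ whenever $(P_{x_n})$ is local. Suppose not. Then along a subsequence there are $Q_n$ with $x_n\in B(Q_n)$ and $k_n(Q_n)$ bounded. Passing to a further subsequence, we have $x_n\in A_k(Q_n)$ for one fixed $k$. By (5.8), $\|Q_n-P\|_{\mathcal G}\to0$.

For each $j$, choose a compact $\mathcal K_j\subset H$ with $\Pr\{G\in\mathcal K_j\}>1-\eta_{kj}$. By (b) and (5.9), for large $n$ the closed ball of radius $2/j$ about $\sqrt n(P_{x_n}-Q_n)$ meets the $1/j$-neighborhood of $\mathcal K_j$. Thus the sequence $\sqrt n(P_{x_n}-Q_n)$ is totally bounded and has all its limit points in $H$. A subsequence of $(Q_n)$ is then local, which contradicts (5.10).

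The last assertion of the theorem follows from Proposition 3(ii). ∎

**Proof of Theorem 4.** Let $\mathcal F$ consist of the functions $1\{y\le x\}$ and $y\wedge x$, for rational $x>0$. It is a union of two nested families, so it is Donsker when the variance is finite. In case (ii) the variance is automatically finite. Indeed, if $K$ is a Lipschitz constant of $T_F$, then

$$\int_x^\infty(1-F)\le T_F(1)-T_F(F(x))\le K(1-F(x)),$$

and integration gives $EX^2\le2K\mu$. By Proposition 3(i), it suffices to verify (2.3) with $N\ne0$.

Each $h\in H$ can be written as

$$h(1_{(0,x]})=a(F(x)),\qquad h(\cdot\wedge x)=b(x).$$

Here $a\in C[0,1]$ vanishes at the endpoints, and $b\in C[0,\infty]$ is constant to the right of the support. This is clear for the elements $Ds$, and it passes to uniform limits.

Put $m_F(x)=\int_0^x(1-F)$, and introduce the completed graph

$$\mathcal S_F=\{(u,x)\in[0,1]\times[0,\infty]:F(x-)\le u\le F(x)\}.$$

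Consider laws $F_1,F_2$, depending on $\tau\downarrow0$, such that uniformly

$$F_i=F+\tau\,a_i\circ F+o(\tau),\qquad m_{F_i}=m_F+\tau b_i+o(\tau).$$

Write $a=a_1-a_2$ and $b=b_1-b_2$. A subscript $i$ will stand for $F_i$.

(i) We use the familiar identity

$$\int_0^uF^{-1}(v)\,dv=\max_{0\le x\le\infty}\{m_F(x)-(1-u)x\},$$

with $0\cdot\infty=0$. The maximum is attained whenever $(u,x)\in\mathcal S_F$. Set

$$\zeta(u,x)=m_1(x)-m_2(x)-L_2(u)(\mu_1-\mu_2).$$

For $(u,x_i)\in\mathcal S_i$, $i=1,2$, the identity gives

$$\zeta(u,x_2)\le\mu_1(L_1(u)-L_2(u))\le\zeta(u,x_1).$$

Hence

$$\max\Big\{\sup_{\mathcal S_2}\zeta,\ \sup_{\mathcal S_1}(-\zeta)\Big\}\le\mu_1\,d(L_1,L_2)\le\sup_{\mathcal S_1\cup\mathcal S_2}|\zeta|.$$

The upper bound, applied to $F_2$ and $F$, shows that $L_2\to L_F$ uniformly. So $\zeta/\tau$ converges uniformly to the continuous function $b(x)-L_F(u)b(\infty)$. For each $x$, the sections of $\mathcal S_i$ and $\mathcal S_F$ are within Hausdorff distance $\sup|F_i-F|$. Both bounds, divided by $\tau$, therefore have the same limit. Thus (2.3) holds with

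$$N(h)=\mu^{-1}\max_{(u,x)\in\mathcal S_F}|b(x)-L_F(u)b(\infty)|.$$

If $N$ vanished, $X\wedge x-L_F(F(x))X$ would be almost surely constant for every $x$. For any support points $y_1<y_2$ this would give

$$L_F(F(x))=(x-y_1)/(y_2-y_1),\qquad y_1<x<y_2.$$

Then $F$ increases on $(y_1,y_2)$, so that interval contains a support point $y_3$. The same formula for $y_1,y_3$ gives a contradiction.

(ii) Since $T_F$ is continuous, $F^{-1}$ is a continuous map from $[0,1]$ to $[0,\infty]$. Put $\beta_i=b_i\circ F^{-1}$ and $\beta=\beta_1-\beta_2$. These functions are continuous. For $(v,x)\in\mathcal S_F$ we have $m_F(x)=T_F(v)$ and $b_i(x)=\beta_i(v)$.

Given $u$, let $x=F_i^{-1}(u)$, so that $F_i(x-)\le u\le F_i(x)$. The intermediate value theorem gives $v_i\in[F(x-),F(x)]$ with $v_i+\tau a_i(v_i)=u+o(\tau)$. Uniformly in $u$, therefore,

$$v_i=u-\tau a_i(u)+o(\tau),\qquad T_i(u)=m_i(x)=T_F(v_i)+\tau\beta_i(u)+o(\tau).$$

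It follows that

$$\frac{T_1(u)-T_2(u)}\tau=\beta(u)+\frac1\tau\int_{v_2}^{v_1}T_F'(v)\,dv+o(1).\tag{5.11}$$

At each $u\in(0,1)$ where $T_F$ is differentiable, (5.11) tends to $\beta(u)-T_F'(u)a(u)$. For every $u$, (5.11) differs by a uniform $o(1)$ from an average of $\beta-T_F'a$ over an interval shrinking to $u$. This is because $T_F'$ is bounded, $a$ and $\beta$ are uniformly continuous, and $v_1-v_2=-\tau a(u)+o(\tau)$. (If $v_1=v_2$, then $a(u)=o(1)$ and any short interval at $u$ serves.)

These two observations give matching lower and upper bounds for the supremum. Thus (2.3) holds with

$$N(h)=\operatorname*{ess\,sup}_{0<u<1}|\beta(u)-T_F'(u)a(u)|.$$

Since $T_F'=0$ almost everywhere off the range of $F$, this expression depends only on $h$ and is at most $(1+K)\|h\|$. Finally, $d(T_1,T_2)\ge|\mu_1-\mu_2|$, and continuity of $T_F$ at $0$ excludes degenerate $F$. Hence $N\ne0$. ∎

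## References

[S] The source paper, on bootstrapped mean residual life, total time on test and Lorenz processes.

Aronszajn, N. (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Math.* 57, 147–190.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35, 1545–1552.

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49, 1–24.

Beran, R. and Millar, P. W. (1986). Confidence sets for a multivariate distribution. *Ann. Statist.* 14, 431–443.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Beutner, E. and Zähle, H. (2016). Functional delta-method for the bootstrap of quasi-Hadamard differentiable functionals. *Electron. J. Stat.* 10, 1181–1222.

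Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Chazal, F., de Silva, V., Glisse, M. and Oudot, S. (2016). *The Structure and Stability of Persistence Modules.* Springer.

Chazal, F., Fasy, B., Lecci, F., Michel, B., Rinaldo, A. and Wasserman, L. (2018). Robust topological inference: distance to a measure and kernel distance. *J. Mach. Learn. Res.* 18(159), 1–40.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17, 1447–1471.

Duda, J. (2007). Metric and w\*-differentiability of pointwise Lipschitz mappings. *Z. Anal. Anwend.* 26, 341–362.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 125–140.

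Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

Firpo, S., Galvao, A. F. and Parker, T. (2023). Uniform inference for value functions. *J. Econometrics* 235, 1680–1699.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method, I. *Scand. J. Statist.* 16, 97–128.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. Amer. Math. Soc.* 121, 113–123.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1, 277–330.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

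Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* 10, 397–419.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24, 2297–2318.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
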